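\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{One Neuron per Sample: A Uniformly Convergent One-Pass Algorithm
for Neural Networks with one Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cybenko's theorem guarantees that some network with one hidden layer approximates a given continuous function, but it does not supply the weights. Zaresky-Williams proposed giving each sample its own hidden node and finding the weight of that node by one division. We show that in dimension at least two, no single network whose weights each depend on one label can converge for all continuous targets. We then prove that the idea succeeds once the label is replaced by the current residual. For one fixed smooth activation, every compact $K\subset\R^n$ and every dense sequence of sample points, there is a hidden layer for which this rule interpolates all past samples, never revises a weight, and converges uniformly to every $f\in C(K)$. Thus $C(K)$ has an interpolating Schauder basis of single neurons, with arbitrarily prescribed nodes. We also show that $p$ scattered samples in a cube can be interpolated by exactly $p$ neurons with bounded Lebesgue constant and error of optimal order.
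\end{abstract}

\section{Introduction}

By Cybenko's theorem \cite{Cy}, the sums $\sum_j\theta_jg(\delta_j\cdot x+b_j)$ with a continuous sigmoidal $g$ are dense in $C([0,1]^n)$. The proof gives no way to compute the weights. Zaresky-Williams \cite{ZW} asked for a method that needs no iteration and attains zero training loss. His algorithm assigns one hidden node to a sample $x$ and sets its weight to $\sigma^{-1}(f(x))/g(x\delta)$, where $\sigma$ is the output activation. This produces a separate small network for each sample, and it does not define an approximation between the samples.

Can a \emph{single} network be trained at this cost, with one new neuron and one division per sample, and converge uniformly for every continuous target?

There are two reasons to expect a negative answer. For polynomials the analogous algorithm is Newton interpolation, and Faber \cite{Fa} proved that on an interval it fails for some continuous function, whatever the nodes. For $n\ge2$ there is a further difficulty. A neuron that corrects the error at one sample changes the network by the same amount on an entire hyperplane.

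Earlier results meet parts of the requirement. Gurari\u{\i} \cite{Gu} constructed interpolating bases of $C(K)$ with any dense sequence of nodes (see also \cite{Se}), but their elements are not neurons. Ganesh, Bose and Rajagopalan \cite{GBR} built bases of $C([0,1])$ from ReLU and related functions of one variable. Projection pursuit \cite{Jo} and incremental extreme learning machines \cite{HCS} add one unit at a time and freeze its weight. They use integrals of the whole residual, converge in $L^2$, and do not interpolate. It is also known that $p$ neurons with a continuous non-polynomial activation can fit $p$ samples \cite[Theorem 5.1]{Pi}, but this gives no control elsewhere. Cao, Lin and Xu \cite{CLX} show that, for a given target, some network both interpolates and approximates well. Optimal orders of approximation without interpolation are obtained in \cite{Mh,YZ}.

We prove that the answer is yes, on every compact set and for every dense sequence of samples. To our knowledge, even the existence of a Schauder basis of ridge functions in $C([0,1]^2)$ is new.

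The next section states the main theorem and proves it. We then examine its assumptions, extend it to vector valued functions, and treat a fixed finite sample, where the optimal order of error can be reached.

\section{Main Theorem and Discussion}

Let $K\subset\R^n$ be compact. We write $\|\cdot\|$ for the maximum norm on $K$, $\|\cdot\|_X$ for the maximum over a finite set $X$, and
\[
\omega(f,t)=\max\{|f(x)-f(x')|:x,x'\in K,\ |x-x'|\le t\}.
\]
A \emph{ridge function} is a function $u(w\cdot x)$ with $u\in C(\R)$ and $w\ne0$. A \emph{neuron} is a function $g(\delta\cdot x+b)$, where $g$ is the hidden activation.

Given sample points $x_1,x_2,\dots$ and hidden parameters $(\delta_j,b_j)$, the algorithm starts from $P_0f=0$ and performs the update
\begin{equation}\label{alg}
\theta_j=\frac{f(x_j)-P_{j-1}f(x_j)}{g(\delta_j\cdot x_j+b_j)},
\qquad
P_jf(x)=P_{j-1}f(x)+\theta_j\,g(\delta_j\cdot x+b_j).
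\end{equation}
Each label is used once, and $P_pf$ is a network with $p$ hidden nodes.

\subsection{One-Pass Approximation Theorem}

\begin{theorem}\label{main}
There are a compactly supported $g\in C^\infty(\R)$ and an absolute constant $C$ with the following property. Let $n\ge1$, let $K\subset\R^n$ be compact, and let $x_1,x_2,\dots$ be any sequence of distinct points of $K$ that is dense in $K$. Then there are $\delta_j\in\R^n$ and $b_j\in\R$, with $g(\delta_j\cdot x_j+b_j)\ne0$, such that for every $f\in C(K)$ the networks \eqref{alg} satisfy:
\begin{enumerate}
\item[(a)] $P_pf(x_i)=f(x_i)$ for all $i\le p$;
\item[(b)] $\|P_pf\|\le Cn^3\max_{i\le p}|f(x_i)|$ for all $p\ge1$;
\item[(c)] $\|f-P_pf\|\to0$ as $p\to\infty$.
\end{enumerate}
\end{theorem}

\subsubsection{Proof}

We first work with arbitrary ridge functions and choose $g$ at the end. In this proof, $C$ denotes absolute constants.

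The first lemma prescribes the values of many ridge functions on a finite set. Its point is that corrections which cancel on that set also cancel everywhere else, apart from $n$ terms.

\begin{lemma}\label{values}
Let $X\subset K$ be finite, let $r_1,\dots,r_m$ be ridge functions, let $a_1,\dots,a_m\in\R^X$, and let $\varepsilon>0$. Put $d_j=a_j-r_j|_X$. There are ridge functions $\varphi_j$ with $\varphi_j|_X=a_j$ such that, for all $c\in\R^m$,
\[
\Big\|\sum_jc_j(\varphi_j-r_j)\Big\|
\le\Big\|\sum_jc_jd_j\Big\|_X+n\max_j|c_j|\,\|d_j\|_X+\varepsilon\|c\|_\infty .
\]
\end{lemma}

\begin{proof}
Write $r_j(x)=u_j(w_j\cdot x)$. A small change of the $w_j$ changes each $r_j$ uniformly little on $K$, and the effect on the inequality can be absorbed in $\varepsilon$. We may therefore assume the following.
\begin{enumerate}
\item[(i)] Each map $z\mapsto w_j\cdot z$ is injective on $X$.
\item[(ii)] Any $n$ of the $w_j$ are linearly independent.
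\item[(iii)] If $j_0,\dots,j_n$ are distinct and $z_0,\dots,z_n\in X$ are not all equal, the hyperplanes $w_{j_k}\cdot(x-z_k)=0$ have no common point.
\end{enumerate}
Indeed, each condition holds outside the zero sets of finitely many nonzero polynomials in the $w_j$. For (iii), use the determinant with rows $(w_{j_k},\,w_{j_k}\cdot z_k)$. If, say, $z_0\ne z_1$, this determinant is nonzero when $w_{j_0}=w_{j_1}=z_1-z_0$ and $w_{j_1},\dots,w_{j_n}$ is a basis. After rescaling the $u_j$, we may also assume $|w_j|=1$.

For small $\tau\in(0,1)$ define
\[
s(t)=\begin{cases}
1,&|t|\le\tau^2,\\
\log(\tau/|t|)/\log(1/\tau),&\tau^2<|t|<\tau,\\
0,&|t|\ge\tau,
\end{cases}
\]
and put
\[
\varphi_j(x)=r_j(x)+\sum_{z\in X}d_j(z)\,s\big(w_j\cdot(x-z)\big).
\]
This is a ridge function with direction $w_j$. The term indexed by $(j,z)$ vanishes outside the slab $|w_j\cdot(x-z)|<\tau$. By (i), for small $\tau$ the slabs with the same $j$ are disjoint, so $\varphi_j|_X=a_j$. An inconsistent linear system has residual bounded away from zero. Hence by (iii), for small $\tau$, any $n+1$ slabs with a common point have the same $z$.

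Fix $x\in K$. If $x$ lies in at most $n$ slabs, the required bound at $x$ is immediate. Otherwise all slabs containing $x$ have the same $z$. With $v=x-z$, the quantity to be estimated is then
\begin{equation}\label{hub}
\sum_jc_jd_j(z)\,s(w_j\cdot v).
\end{equation}
For $v=0$ this is $\sum_jc_jd_j(z)$. Let $v\ne0$. By (ii) there is $\kappa\in(0,1)$, depending only on the $w_j$, such that $\kappa|v|\le|w_j\cdot v|\le|v|$ for all but at most $n-1$ indices $j$. When these inequalities hold,
\[
|s(w_j\cdot v)-s(|v|)|\le\frac{\log(1/\kappa)}{\log(1/\tau)}.
\]
For the exceptional indices the difference is at most $1$. So for small $\tau$, the sum \eqref{hub} differs from $s(|v|)\sum_jc_jd_j(z)$ by at most $(n-1)\max_j|c_j|\|d_j\|_X+\varepsilon\|c\|_\infty$.
\end{proof}

Call a family $\varphi_{N+1},\dots,\varphi_{N'}$ \emph{triangular} if $\varphi_j(x_j)=1$ and $\varphi_j(x_i)=0$ for all $1\le i<j$. Given such a family and $R\in C(K)$, define
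\[
S_NR=0,\qquad c_j=(R-S_{j-1}R)(x_j),\qquad S_jR=S_{j-1}R+c_j\varphi_j .
\]
The $c_j$ are the unique solution of $\sum_jc_j\varphi_j(x_i)=R(x_i)$, $N<i\le N'$. If each $\varphi_j$ is a multiple of a neuron, this recursion is \eqref{alg}.

\begin{lemma}\label{stage}
For every $N\ge0$ and $\rho>0$ there are $N'>N$ and a triangular family of ridge functions $\varphi_{N+1},\dots,\varphi_{N'}$ such that every $R\in C(K)$ vanishing at $x_1,\dots,x_N$ satisfies
\begin{align}
\|S_pR\|&\le Cn\|R\|+Cn^2\omega(R,\rho)\qquad(N<p\le N'),\label{during}\\
\|R-S_{N'}R\|&\le\tfrac14\|R\|+Cn^2\omega(R,\rho).\label{after}
\end{align}
\end{lemma}

The family has two parts. The first reads $R$ on a fine net and leaves a small copy of each value in the residual at later samples. The second uses those copies to build an approximation of $R$ and to remove the ridges created by the first.

\begin{proof}
Put $\eta=1/(24n+20)$ and write $\omega=\omega(R,\rho)$. None of the choices below depends on $R$.

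\medskip
\emph{Step 1: allocating the samples.}
Choose $N_1>N$ so that the open balls $B(x_i,\rho)$, $i\le N_1$, cover $K$. They still cover $K$ after we delete from each ball the centres of the others. Let $\psi_1,\dots,\psi_{N_1}$ be a continuous partition of unity on $K$ subordinate to this cover. Then $\psi_i$ equals $1$ at $x_i$ and $0$ at the other centres. With $J=\{N+1,\dots,N_1\}$ we have
\[
QR:=\sum_{j\in J}R(x_j)\psi_j,\qquad\|R-QR\|\le\omega .
\]
The functions $e^{w\cdot x}$ span a dense subspace of $C(K)$ by the Stone--Weierstrass theorem. So there are $T\ge2$ and ridge functions $v_{jl}$, for $j\in J$ and $1\le l<T$, with
\[
\sum_{j\in J}\Big\|\psi_j-\sum_{l<T}v_{jl}\Big\|\le\frac\eta2 .
\]
Set
\[
\Lambda=(n+2)|J|+\sum_{j\in J}\sum_{l<T}\|v_{jl}\|,\qquad
M=\lceil10\Lambda/\eta\rceil,\qquad N'=N_1+|J|MT,
\]
and $X=\{x_1,\dots,x_{N'}\}$. Divide the samples $x_{N_1+1},\dots,x_{N'}$ into consecutive blocks $W_j$, $j\in J$. Divide each block into $M$ consecutive rounds of $T$ samples. We write $i=(j,t,l)$ when $x_i$ is the $l$-th sample in round $t$ of $W_j$.

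\medskip
\emph{Step 2: reading.}
For $j\in J$, apply Lemma~\ref{values} with $r_j=0$, $a_j=\psi_j|_X-\eta\mathbf 1_{W_j}$ and $\varepsilon=1/2$. The resulting functions $\varphi_j$ are triangular. Since $\|a_j\|_X\le1$ and $\|\sum_j\gamma_ja_j\|_X\le(1+\eta)\|\gamma\|_\infty$,
\begin{equation}\label{read}
\Big\|\sum_{j\in J}\gamma_j\varphi_j\Big\|\le(n+2)\|\gamma\|_\infty\qquad(\gamma\in\R^J).
\end{equation}
Each $\varphi_j$ vanishes at all $x_i$ with $i\le N_1$ and $i\neq j$. Hence $c_j=R(x_j)$ for $j\in J$, and \eqref{during} holds for $p\le N_1$.

Let $Z=R-S_{N_1}R$ and $u_j=\psi_j-\varphi_j$. Then
\begin{equation}\label{Z}
Z=(R-QR)+\sum_{j\in J}R(x_j)u_j,\qquad
\Big\|\sum_{j\in J}\gamma_ju_j\Big\|\le(n+3)\|\gamma\|_\infty .
\end{equation}
The function $Z$ vanishes at $x_1,\dots,x_{N_1}$. Since $u_j|_X=\eta\mathbf 1_{W_j}$, for $x\in W_j$ we have
\begin{equation}\label{copy}
|Z(x)-\eta R(x_j)|\le\omega,\qquad |Z(x)|\le Y:=\eta\|R\|+\omega .
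\end{equation}
Now define $v_{jT}=-\varphi_j$, which is also a ridge function. By Step 1 and \eqref{read},
\begin{equation}\label{pieces}
\sum_{j\in J}\Big\|u_j-\sum_{l\le T}v_{jl}\Big\|\le\frac\eta2,\qquad
\sum_{j\in J}\sum_{l\le T}\|v_{jl}\|\le\Lambda .
\end{equation}

\medskip
\emph{Step 3: writing.}
For $i=(j,t,l)$, put $r_i=v_{jl}/(\eta M)$ and define $a_i\in\R^X$ by
\[
a_i(x_k)=\begin{cases}
1,&k=i,\\
\mathbf 1_{\{l'=l\}}-1/T,&k=(j,t',l')\text{ with }t'>t,\\
0,&\text{otherwise.}
\end{cases}
\]
Then $\|a_i-r_i\|_X\le2$. A second application of Lemma~\ref{values}, with $\varepsilon=1$, gives triangular ridge functions $\varphi_i$, $N_1<i\le N'$, with $\varphi_i|_X=a_i$ and
\begin{equation}\label{write}
\Big\|\sum_{i>N_1}\gamma_i(\varphi_i-r_i)\Big\|
\le\Big\|\sum_{i>N_1}\gamma_i(a_i-r_i)\Big\|_X+(2n+1)\|\gamma\|_\infty
\end{equation}
for all $\gamma$. This completes the family.

The remaining coefficients solve $\sum_{i>N_1}c_ia_i=Z|_X$, and this system splits into blocks. Fix a block. Let $y^t,c^t\in\R^T$ be the values of $Z$ and the coefficients in round $t$, and put $y^0=0$. Write $\bar y$ for the mean of the entries of $y\in\R^T$, and put $Dy=y-\bar y\mathbf 1$. The system reads
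\[
c^t+D\sum_{k<t}c^k=y^t\qquad(1\le t\le M).
\]
Its solution is
\begin{equation}\label{tel}
c^t=y^t-Dy^{t-1},\qquad
\sum_{k\le t}c^k=\Big(\sum_{k\le t}\bar y^k\Big)\mathbf 1+Dy^t .
\end{equation}
Indeed, the second identity follows by summing the first. It verifies the system because $D\mathbf 1=0$ and $D^2=D$. In particular $|c_i|\le3Y$ for $i>N_1$. Note that the means accumulate from round to round, while the deviations from the mean do not.

\medskip
\emph{Step 4: intermediate sums.}
Fix $p\in(N_1,N']$ and put
\[
H_p=\sum_{N_1<i\le p}c_ir_i,\qquad A_p=\sum_{N_1<i\le p}c_ia_i .
\]
Let $t_j$ be the number of rounds of $W_j$ completed at time $p$. Using the values in that block, put $\alpha_j=(\eta M)^{-1}\sum_{k\le t_j}\bar y^k$, so that $|\alpha_j|\le Y/\eta$.

By \eqref{tel}, the coefficient of $v_{jl}$ in $H_p$ differs from $\alpha_j$ by at most $5Y/(\eta M)$. Here $2Y$ comes from $Dy^{t_j}$, and $3Y$ from a possible unfinished round. Thus \eqref{pieces} gives
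\begin{equation}\label{H}
\Big\|H_p-\sum_{j\in J}\alpha_ju_j\Big\|
\le\frac Y\eta\cdot\frac\eta2+\frac{5Y\Lambda}{\eta M}\le Y .
\end{equation}
By \eqref{Z}, it follows that $\|H_p\|\le(n+3)Y/\eta+Y$.

At a sample of index at most $p$, the function $A_p$ equals $Z$. At a later sample in $W_j$, it equals an entry of $Dy^{t_j}$, possibly plus an entry of $D$ applied to the coefficients already computed in an unfinished round. Therefore $\|A_p\|_X\le2Y+6Y$. Apply \eqref{write} with $\gamma_i=c_i$ for $i\le p$ and $\gamma_i=0$ otherwise:
\[
\Big\|\sum_{N_1<i\le p}c_i\varphi_i\Big\|\le2\|H_p\|+8Y+(6n+3)Y\le CnY/\eta .
\]
Since $Y/\eta=\|R\|+\omega/\eta$ and $1/\eta\le44n$, this and \eqref{read} prove \eqref{during}.

\medskip
\emph{Step 5: the final sum.}
For $p=N'$, the number $\eta\alpha_j$ is the mean of $Z$ over $W_j$. So $|\alpha_j-R(x_j)|\le\omega/\eta$ by \eqref{copy}. From \eqref{Z} and \eqref{H},
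\[
\|Z-H_{N'}\|\le\omega+(n+3)\omega/\eta+Y .
\]
Since $A_{N'}=Z|_X$, the first term on the right of \eqref{write} is now at most $\|Z-H_{N'}\|$. Hence
\begin{align*}
\|R-S_{N'}R\|=\Big\|Z-\sum_{i>N_1}c_i\varphi_i\Big\|
&\le2\|Z-H_{N'}\|+(6n+3)Y\\
&\le(6n+5)\eta\|R\|+Cn^2\omega .
\end{align*}
As $(6n+5)\eta=1/4$, this is \eqref{after}.
\end{proof}

\begin{lemma}\label{act}
There is a compactly supported $g\in C^\infty(\R)$ with the following property. For every $u\in C([-1,1])$ and $\varepsilon>0$ there are $a,b,c\in\R$ such that, for $t\in[-1,1]$,
\[
|a\,g(bt+c)-u(t)|\le\varepsilon,\qquad\text{and}\qquad g(bt+c)=0\ \text{ whenever }u(t)=0 .
\]
\end{lemma}

\begin{proof}
Fix a smooth function $\beta$ that vanishes on $[-1,1]$ and satisfies $|\beta(t)-t|\le2$ on $\R$. List the polynomials with rational coefficients as $q_1,q_2,\dots$, and choose disjoint closed intervals $I_k\subset(0,1)$. Let $g_k$ be smooth and supported in $I_k$, and let it equal an affine reparametrization of $\beta\circ q_k|_{[-1,1]}$ on the middle third of $I_k$. Put $g=\sum_k\varepsilon_kg_k$, where $\varepsilon_k>0$ and $\varepsilon_k\|g_k\|_{C^k}\le2^{-k}$.

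Given $u$ and $\varepsilon$, choose $k$ with $|q_k-3u/\varepsilon|\le1$ on $[-1,1]$. The function $(\varepsilon/3)\,\beta\circ q_k$ has the form $a\,g(bt+c)$ there, with $a\neq0$. It is within $\varepsilon$ of $u$ and vanishes wherever $u$ does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $g$ from Lemma~\ref{act}. On $K$, any ridge function can be written as $u(w\cdot x)$ with $|w\cdot x|\le1$. So each $\varphi_j$ in Lemma~\ref{stage} is a uniform limit of multiples of neurons that vanish at $x_1,\dots,x_{j-1}$. Dividing by their values at $x_j$, which tend to $1$, keeps the family triangular. The finitely many operators $S_p$ depend continuously on the family, in operator norm. Hence Lemma~\ref{stage} holds with each $\varphi_j$ a multiple of a neuron, if we replace $1/4$ by $1/2$ and enlarge $C$.

We apply this version repeatedly, starting from $p_0=0$. Suppose the first $p_k$ neurons have been chosen. The operator $P_{p_k}$ is bounded and has finite rank, so it maps the unit ball of $C(K)$ to an equicontinuous set. Choose $0<\rho_k\le2^{-k}$ such that
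\[
\omega(P_{p_k}f,\rho_k)\le2^{-k}\|f\|\qquad\text{for all }f\in C(K).
\]
Apply the lemma with $N=p_k$ and $\rho=\rho_k$, and set $p_{k+1}=N'$. This defines the whole hidden layer independently of $f$. Triangularity gives (a).

Let $R_k=f-P_{p_k}f$ and $e_k=\omega(R_k,\rho_k)$. Then $e_k\le\omega(f,\rho_k)+2^{-k}\|f\|$, so $e_k\le3\|f\|$ and $e_k\to0$. The function $R_k$ vanishes at $x_1,\dots,x_{p_k}$, and $f-P_pf=R_k-S_pR_k$ for $p_k<p\le p_{k+1}$. Therefore
\[
\|R_{k+1}\|\le\tfrac12\|R_k\|+Cn^2e_k .
\]
It follows that $\|R_k\|\le Cn^2\|f\|$ for all $k$, and that $\|R_k\|\to0$. By \eqref{during},
\[
\|f-P_pf\|\le Cn\|R_k\|+Cn^2e_k\qquad(p_k<p\le p_{k+1}).
\]
This proves (c), and it shows that $\|P_pf\|\le Cn^3\|f\|$. Finally, $P_pf$ depends only on $f(x_1),\dots,f(x_p)$. These values have a continuous extension to $K$ of the same maximum norm, which gives (b).
\end{proof}

\subsubsection{Discussion of Theorem and Assumptions}

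Several devices in the proof have earlier sources. Storing a countable dense family in one activation is the idea of Maiorov and Pinkus \cite{MP}. Repeating a finite expansion in many small copies, to control its partial sums, is a device of Pe{\l}czy\'nski \cite{Pe}. The cancellation in \eqref{tel} is modelled on error feedback in sigma--delta modulation \cite{DD}.

Density of the samples is plainly necessary. An unusual activation is also necessary. Applying (a) to a function that vanishes at $x_1,\dots,x_{j-1}$ but not at $x_j$ shows that the $j$-th neuron vanishes at all earlier samples. If $g$ is monotone, the zero set of a neuron is convex. Each sample would then lie outside the convex hull of its predecessors, which is impossible for a dense sequence in a cube.

The rule \eqref{alg} uses the residual where \cite{ZW} uses the label. The next theorem shows that some such change is forced, whatever the activations and sample points, even if the network is redesigned for each sample size.

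\begin{theorem}\label{no}
Let $n\ge2$ and let $K$ have nonempty interior. For each $k$, choose finitely many distinct points $x_{kj}\in K$, ridge functions $\varphi_{kj}$ and continuous functions $\Theta_{kj}:\R\to\R$. Then there is $f\in C(K)$ for which
\[
A_kf=\sum_j\Theta_{kj}\big(f(x_{kj})\big)\,\varphi_{kj}
\]
does not converge uniformly to $f$.
\end{theorem}

\begin{proof}
After an affine change of variables, $K$ contains the ball $|x|\le2$. Suppose that $A_kf\to f$ for every $f$. The maps $A_k$ are continuous, so Baire's theorem gives $f_0\in C(K)$ and $\tau,B>0$ such that $\|A_kf\|\le B$ for all $k$ whenever $\|f-f_0\|\le\tau$.

Let $v(x)=\tau\chi(x)\cos(\lambda|x|^2)$, where $\chi\not\equiv0$ is smooth, is supported in the unit ball, and satisfies $0\le\chi\le1$. Subtracting term by term, write
\[
A_k(f_0+v)-A_kf_0=\sum_j\Delta_j ,
\]
where $\Delta_j$ is a multiple of $\varphi_{kj}$. Given any set $E$ of indices, some continuous function within $\tau$ of $f_0$ equals $f_0+v$ at the points $x_{kj}$ with $j\in E$, and equals $f_0$ at the others. Thus $\|\sum_{j\in E}\Delta_j\|\le2B$ for every $E$. Consequently $\sum_j|\Delta_j|\le4B$ on $K$.

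Along any line with unit speed, the phase $\lambda|x|^2$ has second derivative $2\lambda$. By van der Corput's lemma, the integral of $v$ over the line is $O(\lambda^{-1/2})$, uniformly in the line. Since $n\ge2$, the same holds for hyperplanes. For a ridge function $\Delta(x)=u(w\cdot x)$ with $|w|=1$, this gives
\[
\Big|\int v\Delta\Big|\le C\lambda^{-1/2}\int_{-1}^1|u(t)|\,dt
\le C'\lambda^{-1/2}\int_{|x|\le2}|\Delta| ,
\]
with constants independent of $\Delta$ and $\lambda$. Summing over $j$ and letting $k\to\infty$ yields $\int v^2=O(\lambda^{-1/2})$. But $\int v^2\to\frac12\tau^2\int\chi^2>0$ as $\lambda\to\infty$.
\end{proof}

\subsubsection{Alternative Statement of Theorem}

\emph{The neurons of Theorem~\ref{main} form an interpolating Schauder basis of $C(K)$ with nodes $x_1,x_2,\dots$. Every $f\in C(K)$ has exactly one uniformly convergent expansion}
\[
f(x)=\sum_{j=1}^\infty\theta_j\,g(\delta_j\cdot x+b_j).
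\]

Existence is (c). For uniqueness, evaluate such a series successively at $x_1,x_2,\dots$, which recovers \eqref{alg}. Since $P_p$ is a projection onto the span of the first $p$ neurons, (b) also gives
\begin{equation}\label{near}
\|f-P_pf\|\le(1+Cn^3)\min_{\gamma\in\R^p}\Big\|f-\sum_{j\le p}\gamma_jg(\delta_j\cdot x+b_j)\Big\|.
\end{equation}

If interpolation is not required, the zeros of $g$ play no role. Let $G$ be any continuous activation for which the functions $aG(bt+c)$ are dense in $C([-1,1])$. Real analytic examples come from Birkhoff's universal entire function \cite{Bi}. Let $\varphi_j$ be the basis above, with coefficient functionals $\theta_j$. Choose multiples $\tilde\varphi_j$ of $G$-neurons with $\sum_j\|\theta_j\|\,\|\varphi_j-\tilde\varphi_j\|<1$. The operator $f\mapsto\sum_j\theta_j(f)\tilde\varphi_j$ is at distance less than $1$ from the identity, so it is invertible. Hence single $G$-neurons also form a Schauder basis of $C(K)$.

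\subsection{Extension to vector valued functions}

Let $f=(f_1,\dots,f_m)\in C(K,\R^m)$. For each $k$, let the output activation $\sigma_k:\R\to\R$ be continuous and strictly monotone, with $f_k(K)\subset\sigma_k(\R)$. Run \eqref{alg} on each function $\sigma_k^{-1}\circ f_k$, and let the $k$-th output be
\[
y_k(x)=\sigma_k\Big(\sum_{j\le p}\theta_{jk}\,g(\delta_j\cdot x+b_j)\Big).
\]
The hidden layer does not depend on the target, so all outputs share the same $p$ hidden nodes. The network has zero loss on the first $p$ samples. It converges uniformly to $f$, because each $\sigma_k$ is uniformly continuous on bounded intervals.

\subsection{Approximation from finitely many samples}

Suppose now that a finite set $X\subset K=[0,1]^n$ is given, and that all its labels may be used together. Its \emph{fill distance} is $h=\max_{x\in K}\operatorname{dist}(x,X)$. For $0<\alpha\le1$, the functions $\pm\operatorname{dist}(\cdot,X)^\alpha$ have the same samples and have modulus of continuity at most $t^\alpha$. So no method based on these samples can guarantee an error below $h^\alpha$ for all such functions. We show that one neuron per sample attains this order while interpolating exactly.

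Call a continuous activation $g$ \emph{flexible} if it has a nonzero derivative at some point and the functions $a\,g(bt+c)+a't+c'$ are dense in $C([-1,1])$. The activation of Lemma~\ref{act} is flexible. So are some smooth, strictly increasing sigmoids arbitrarily close to the logistic function. To obtain one, follow \cite{MP} and alter the logistic function near short intervals tending to infinity. On the $k$-th interval, make it an increasing affine function plus a small nonzero multiple of the rescaled polynomial $q_k$.

\begin{theorem}\label{finite}
For each $n\ge2$ there are $h_0,C>0$, depending only on $n$, with the following property. Let $g$ be flexible, and let $X\subset[0,1]^n$ be any set of $p$ points with fill distance $h\le h_0$. Then there are $p$ neurons, depending only on $g$ and $X$, such that every $f\in C([0,1]^n)$ has a unique interpolant $I_Xf$ on $X$ in their span, and
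\[
\|f-I_Xf\|\le C\,\omega(f,h).
\]
In particular, the Lebesgue constant $\|I_X\|$ is at most $1+2C$.
\end{theorem}

No separation of the points is assumed.

\subsubsection{Proof}

Constants now depend only on $n$. We use $\omega(f,\lambda t)\le(1+\lambda)\omega(f,t)$ freely. The plan is to find coordinates on $\R^X$ in which every coordinate of the data is small, and then to apply Lemma~\ref{values}.

\medskip
\emph{Step 1: cells and increments.}
Let $m=\lfloor c_0/h\rfloor$, where $c_0<1/2$ is fixed in Step 2. We then take $h_0$ small enough that $m$ is large. Divide the cube into $m^n$ cells of side $1/m$. Since $h<1/(2m)$, each cell has a point of $X$ in its interior. Choose one and call it the \emph{base point} of the cell. Comparing volumes also gives
\begin{equation}\label{count}
p\ge(2h)^{-n}\ge\big(m/(2c_0)\big)^n .
\end{equation}

The \emph{roots} are the base points of the $n+1$ cells at the origin and at its neighbouring vertices of the cube. For large $m$, the affine function $\ell$ that agrees with $f$ at the roots has Lipschitz constant at most $C(\max f-\min f)\le Cm\,\omega(f,1/m)$. Hence $\omega(f-\ell,1/m)\le C\omega(f,h)$. Our first interpolation space will contain all affine functions, so in Steps 1--3 we may assume that $f$ vanishes at the roots. Write $\omega=\omega(f,1/m)$. Then $\|f\|\le Cm\omega$.

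Let $E\subset\R^X$ be the space of vectors that vanish at the roots. Give each other point of $X$ a parent, as follows. The parent of a base point is the base point of an adjacent cell, chosen so that following parents leads to a root. The parent of any remaining point is the base point of a cell containing it. The \emph{increments} $y(x)-y(\text{parent of }x)$ are coordinates on $E$. For $y=f|_X$ they are at most $C\omega$ in absolute value.

\medskip
\emph{Step 2: a change of coordinates.}
Let $\Gamma=(m^{-1}\Z/2\Z)^n$, a grid on the torus of period $2$. The ridge functions
\[
e_\xi(x)=\cos(\pi\xi\cdot x)+\sin(\pi\xi\cdot x),\qquad\xi\in\{-m+1,\dots,m\}^n,
\]
form an orthonormal basis of $\R^\Gamma$ for normalized counting measure. Write $\hat v(\xi)$ for the coefficients of $v\in\R^\Gamma$.

The map $F(x)=(\operatorname{dist}(x_i,2\Z))_{i\le n}$ folds the torus onto the cube. It is $1$-Lipschitz and fixes the cube. For $y\in E$ and $q\in\Gamma$, let $v_q$ be the value of $y$ at the base point of a fixed cell containing $F(q)$.

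When $y=f|_X$, the values of $v$ at neighbouring grid points differ by at most $C\omega$. Taking a difference in the $i$-th variable multiplies the complex Fourier coefficient at $\xi$ by $e^{\mathrm i\pi\xi_i/m}-1$, whose modulus is at least $2|\xi_i|/m$. Together with $\|v\|_\infty\le Cm\omega$, this gives
\begin{equation}\label{coef}
|\hat v(\xi)|\le CL_\xi\,\omega,\qquad
L_\xi:=\Big\lceil\frac m{\max(1,\|\xi\|_\infty)}\Big\rceil .
\end{equation}
Since $n\ge2$, we have $\sum_\xi L_\xi\le C_1m^n$. By \eqref{count}, we can fix $c_0$ so that $X$ has at least $C_1m^n$ points that are not base points.

Reserve $\sum_\xi L_\xi$ of these points. Index $|\Gamma|$ of them by $\Gamma$, and let $\zeta\in\R^\Gamma$ be their increments. For each $\xi$ take $L_\xi-1$ more, with increments $z_{\xi,1},\dots,z_{\xi,L_\xi-1}$. Put $z_{\xi,0}=0$ and $z_{\xi,L_\xi}=\hat\zeta(\xi)$. Replace the reserved increments by
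\[
\mu_{\xi,t}=\hat v(\xi)/L_\xi+z_{\xi,t}-z_{\xi,t-1}\qquad(1\le t\le L_\xi),
\]
and keep all other increments. Denote the resulting linear functionals on $E$ by $\mu_1,\dots,\mu_{p-n-1}$.

These are again coordinates. The increments of the base points determine $v$, and then
\begin{equation}\label{inv}
z_{\xi,t}=\sum_{k\le t}\mu_{\xi,k}-\frac t{L_\xi}\hat v(\xi),\qquad
\zeta=\sum_\xi\Big(\sum_{k\le L_\xi}\mu_{\xi,k}\Big)e_\xi|_\Gamma-v .
\end{equation}
Let $a_j\in E$ be the vector whose $j$-th coordinate is $1$ and whose other coordinates are $0$. Its values at base points are $0$ or $1$. By \eqref{inv}, its increments at the other points are at most $2$ in absolute value. With \eqref{coef}, we obtain
\begin{equation}\label{small}
\|a_j\|_X\le3,\qquad|\mu_j(f|_X)|\le C\omega\qquad\text{for all }j .
\end{equation}

\medskip
\emph{Step 3: the ridge functions.}
Let $\mathcal J$ be the product Jackson kernel, that is, the multiple of
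\[
\prod_{i=1}^n\Big(\frac{\sin(\pi\lceil m/2\rceil x_i/2)}{\sin(\pi x_i/2)}\Big)^4
\]
with mean $1$ on the torus. It has the form $\sum_\xi\lambda_\xi\cos(\pi\xi\cdot x)$, where $\lambda_{-\xi}=\lambda_\xi$, $|\lambda_\xi|\le1$, and $\lambda_\xi=0$ for $\|\xi\|_\infty\ge m$. On $[-1,1]^n$ it satisfies $0\le\mathcal J(x)\le C\prod_im(1+m|x_i|)^{-4}$.

Put $r_j=\lambda_\xi e_\xi$ if $\mu_j$ is one of the $\mu_{\xi,t}$, and $r_j=0$ otherwise. For $y=f|_X$, the second identity in \eqref{inv} gives
\[
A(x):=\sum_j\mu_j(y)r_j(x)=\frac1{|\Gamma|}\sum_{q\in\Gamma}(v_q+\zeta_q)\,\mathcal J(x-q).
\]
The weights $\mathcal J(x-q)/|\Gamma|$ sum to $1$. For $x$ in the cube we have $|v_q+\zeta_q-f(x)|\le C(1+m\operatorname{dist}(x,q))\,\omega$, with distance taken on the torus. The decay of $\mathcal J$ now yields $\|f-A\|\le C\omega$.

Apply Lemma~\ref{values} to these $r_j$ and $a_j$, with $\varepsilon=1$. The function $If=\sum_j\mu_j(y)\varphi_j$ equals $f$ on $X$. By \eqref{small},
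\[
\|If-A\|\le\|f-A\|_X+(5n+1)\max_j|\mu_j(y)|\le C\omega .
\]
Let $V$ be the span of the $\varphi_j$ and the affine functions. It has dimension $p$, and restriction to $X$ is a bijection from $V$ onto $\R^X$. By Step 1, the interpolation projection $I$ onto $V$ satisfies $\|f-If\|\le C\omega(f,h)$ for every continuous $f$. In particular, $\|u\|\le C_2\|u\|_X$ for $u\in V$.

\medskip
\emph{Step 4: passing to neurons.}
The constant $1$ is a multiple of a neuron with $\delta=0$. If $g'(t_0)\ne0$, the $i$-th coordinate function is the uniform limit of $(g(\tau x_i+t_0)-g(t_0))/(\tau g'(t_0))$ as $\tau\to0$. By flexibility, each $\varphi_j$ is arbitrarily close to a multiple of one neuron plus an affine function. Approximate the $\varphi_j$ first and the coordinate functions afterwards. For any $\varepsilon>0$, this gives a space $\tilde V$ spanned by $p$ neurons and containing the constants, and a linear map $U:V\to\tilde V$ with $\|Uu-u\|\le\varepsilon\|u\|$.

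Take $\varepsilon\le\min(h,1/(2C_2))$. Then $\|u\|\le2C_2\|Uu\|_X$ for $u\in V$. Hence $\tilde V=UV$ has dimension $p$, and the interpolation projection $I_X$ onto $\tilde V$ exists and has norm at most $4C_2$. Therefore
\[
\|f-I_Xf\|\le(1+4C_2)\|f-UIf\|\le C\big(\omega(f,h)+h\|f\|\big).
\]
Since $I_X$ reproduces constants, we may assume that $f$ vanishes at some point. Then $h\|f\|\le C\omega(f,h)$, which finishes the proof.\qed

\subsection{Strengths and Weaknesses}

Once the hidden layer is fixed, the algorithm \eqref{alg} has no learning rate and never returns to an earlier label or weight. Its training loss is zero after every step. By \eqref{near}, retraining all the output weights could improve the uniform error by at most a factor $O(n^3)$, whatever the number of samples.

The concern about overfitting raised in \cite{ZW} can also be quantified. The network does fit the noise in the labels. However, by (b), label errors of size at most $\nu$ change $P_pf$ by at most $Cn^3\nu$ anywhere on $K$. The interpolants of Theorem~\ref{finite} are stable in the same sense.

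The results have three limitations. First, the activations are specially constructed. Theorem~\ref{main} is false for monotone activations, and Theorem~\ref{finite} covers small perturbations of the logistic function but not that function itself. Second, the hidden layer is expensive to design. Each neuron depends on the locations, though not the labels, of finitely many later samples, and the thin slabs of Lemma~\ref{values} demand very high precision. Third, our proof of Theorem~\ref{main} gives no useful rate, even for evenly spread samples. Theorem~\ref{finite} has the optimal rate, but it rebuilds the hidden layer when the sample changes. We do not know the best rate that is compatible with never revising a weight.

\section{Conclusion}

A network with one hidden layer can be trained with one new neuron and one division per sample, so that it fits every sample and converges uniformly to any continuous target on any compact subset of $\R^n$. The sample points need only be dense. For this to work in several variables, the weights cannot each depend on a single label, and it is enough to let each depend on the current residual. When the sample is fixed in advance, the same number of neurons gives stable interpolation on the cube, with an error of optimal order for H\"older continuous targets.

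\end{document}
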